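# The Exchange Rate Between Blended and Coordinate Measurements

Claude

*Autonomous unpublished manuscript*

A decision maker with independent normal beliefs about the objective coefficients of a linear program may observe them one at a time, or through linear combinations (blends) of the same Euclidean norm. We ask by what factor the measurement budget must grow to compensate for giving up blends. In the risk-neutral case, the answer is governed by the largest number $s$ of coordinates in which two adjacent vertices of the feasible polytope differ. For measurements fixed in advance, the worst-case factor is exactly $s$, for every polytope. For sequential measurements, a factor $s^2$ suffices, up to logarithms of the dimension and of the tolerance, and on some polytopes a factor of order $s^2/\log^2 s$ is necessary. Adaptivity can therefore square the worth of a blend. With correlated beliefs or risk aversion, the factor needed for exact compensation is at least the dimension of the polytope.

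*Keywords:* optimal learning; value of information; information blending; Gaussian comparison
*MSC2000 subject classification:* Primary: 62L05; secondary: 90C15, 60G15

## 1. Introduction.

Suppose that we must solve the linear program (LP)

$$\text{maximize } c^\top x\qquad\text{subject to } x\in\mathscr X, \tag{1}$$

where $\mathscr X\subset\mathbb R^n$ is a polytope with more than one point, and $c$ is known only through a belief $c\sim\mathcal N(\bar c,\Sigma)$. Before choosing $x$, we can buy observations

$$y=u^\top c+w,\qquad w\sim\mathcal N(0,1), \tag{2}$$

with independent noises, at the price $\|u\|^2$ each. They lead to a posterior $\mathcal N(\bar c',\Sigma')$, which is worth $v_\alpha(\bar c',\Sigma')$, where

$$v_\alpha(\bar c,\Sigma)=\max_{x\in\mathscr X}\big\{\bar c^\top x-\alpha\sqrt{x^\top\Sigma x}\big\} \tag{3}$$

and $\alpha\ge0$ measures risk aversion. This is the *information blending* model of Defourny et al. [8], rescaled. Their $K$ measurements on the unit sphere, with noise variance $\sigma_w^2$, cost $K/\sigma_w^2$.

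Earlier work on learning the objective of (1) observes one coefficient at a time (Ryzhov and Powell [16]). If $u$ is supported on a single index $j$, we call (2) a *coordinate measurement* of $c_j$ with *precision* $u_j^2$. Defourny et al. study how to choose a good blend, and find numerically that it outperforms coordinate measurements. Here we ask what the ability to blend is worth when both technologies are used optimally. How many coordinate measurements replace one blend?

A *policy with budget $T$* makes a bounded number of measurements. Each is a measurable function of the earlier outcomes and an independent random seed, and the total price is at most $T$ for every sequence of outcomes. A *batch* policy fixes all its measurements in advance. The *improvement* of a policy is $\mathbb E\,v_\alpha(\bar c',\Sigma')-v_\alpha(\bar c,\Sigma)$. We write $V_\alpha^{\rm blend}(T)$ for the supremum of the improvement over all policies with budget $T$, and $B_\alpha^{\rm blend}(T)$ for the supremum over batch policies. Allowing only coordinate measurements gives $V_\alpha^{\rm coord}(T)$ and $B_\alpha^{\rm coord}(T)$.

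The *exchange rate* is the factor $\rho$ needed for coordinate measurements with budget $\rho T$ to match blends with budget $T$. It never exceeds $n$, because (2) can be reproduced exactly by measuring each coefficient with precision $\|u\|^2$. A better bound has to use the structure of the LP. Call $g=x-x'$ an *edge vector* if $x$ and $x'$ are adjacent vertices of $\mathscr X$, and define the *edge support*

$$s=\max\{|\operatorname{supp}g|:\ g\text{ is an edge vector of }\mathscr X\}.$$

We call a belief *independent* if $\Sigma=\operatorname{Diag}(\sigma_1^2,\dots,\sigma_n^2)$, where $\sigma_j=0$ is allowed for a known coefficient.

We obtain four results, the first three for independent beliefs and $\alpha=0$. (1) For every polytope, the batch exchange rate, in the worst case over beliefs and budgets, equals $s$. (2) Every sequential blending policy can be matched to within $\epsilon R$ by a coordinate policy whose budget is $O(s^2\log^2(n/\epsilon)\log(1/\epsilon))$ times larger. Here $R$ is the root-mean-square regret of deciding without measurements. (3) The exponent $2$ is optimal. On some instances, blends capture almost all of the value of perfect information, while coordinate measurements with $o(s^2/\log^2s)$ times the budget capture almost none. (4) For every polytope, the worst-case rate rises to $n$ if correlated beliefs are allowed, and to at least $\dim\mathscr X$ if $\alpha>0$.

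Section 2 gives examples and reviews the literature. Section 3 develops two structural tools, and §4 treats batch measurements. Sections 5 and 6 contain the main results, the upper and lower bounds for sequential policies. Section 7 considers correlation and risk aversion, and §8 closes with open questions.

## 2. Context and related work.

We first compute the edge support of some standard models (§2.1), and then compare our question with earlier ones (§2.2).

**2.1. Motivating applications.** In ranking and selection, $\mathscr X$ is the unit simplex and $s=2$. The bound $s\le2$ holds for all matroid polytopes, and so covers top-$k$ selection and spanning trees. It also holds for the dosage polytope $\{a^\top x\le b,\ 0\le x\le x^{\max}\}$ of [8, §8.2], since at least $n-2$ coordinates stay at a bound along any edge. In these problems, with independent beliefs and $\alpha=0$, a laboratory that can mix all $n$ ingredients gains at most a factor of $2$ in a batch study. In a sequential study it gains at most a polylogarithmic factor, up to the tolerance above.

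For an LP in standard form, $\mathscr X=\{x\ge0: Ax=b\}$, we have $s\le\operatorname{rank}A+1$. For a Markov decision process with unknown rewards [8, Appendix A], $s$ is thus at most the number of states plus one, however many actions there are.

Our budgets are divisible, but little depends on this. Measurements of $c_j$ can be viewed as increments of a Brownian motion with drift $c_j$, with precision playing the role of time. Intermediate values can be filled in by Brownian bridges, which do not depend on $c_j$. Hence a coordinate policy with budget $\rho K/\sigma_w^2$ can be executed with at most $\rho K+n$ measurements of standard basis vectors in the model of [8].

**2.2. Literature review.** The benefit of measuring combinations goes back to weighing designs (Hotelling [13]). There, each weight is bounded separately, so a combination carries more energy than a single item. The price $\|u\|^2$ removes that advantage. It is the usual constraint in adaptive sensing (Arias-Castro et al. [2]).

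The closest comparisons of the two technologies come from that field. For detecting a positive signal with $k$ nonzero entries, linear measurements save a factor of order $k$ in energy (Arias-Castro [1], Castro [4]). Castro and Tánczos [5] show that a similar saving is possible in recovering structured supports, such as intervals and stars, but not arbitrary supports. The policy in §6 follows their search-then-refine pattern. In our instance the signal is also hidden among prior fluctuations of comparable size, as in sparse mixture detection (Donoho and Jin [10]). This produces the second factor of $s$.

In pure exploration, one identifies the optimal vertex for a fixed $c$ with prescribed confidence. Chen et al. [7] and Chen et al. [6] treat coordinate measurements, and Fiez et al. [11] allow general measurement vectors. The "width" in [7] is a close relative of $s$. Its square appears there as the gap between an algorithm and a lower bound within the coordinate model. The guarantees in [6, 11] involve the logarithm of the number of vertices, which can be of order $n$. These results do not compare attainable objective values at a given budget, which may be far too small to identify the optimum. Bennouna et al. [3] use LP geometry to characterize the noise-free measurements that determine an optimal solution.

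Our criterion is the Bayesian one of Frazier et al. [12] and [8, 16]. For this criterion, we know of no earlier bound on the exchange rate for general polytopes other than $n$.

## 3. Structural properties.

Let $h(z)=\max_{x\in\mathscr X}z^\top x$, so that $v_0(\bar c,\Sigma)=h(\bar c)$. Under an independent belief, we may assume that measurements put no weight on known coefficients. Inverses are then taken on the remaining coordinates and padded with zeros.

A single measurement $u$ updates the belief to

$$\bar c'=\bar c+\frac{\Sigma u}{\sqrt{1+u^\top\Sigma u}}\,\xi,\qquad \Sigma'=\Sigma-\frac{\Sigma uu^\top\Sigma}{1+u^\top\Sigma u}. \tag{4}$$

The *innovation* $\xi=(y-u^\top\bar c)/\sqrt{1+u^\top\Sigma u}$ is standard normal and independent of the past. A run of a policy is determined by its seed and its innovations. For a whole run, we write $m=\bar c'-\bar c$ for the total change in the mean.

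By a *conditionally Gaussian martingale* we mean a finite sum $Y=\sum_kb_k\xi_k$, where the $\xi_k$ are innovations and each $b_k$ is bounded and determined by the past. We write $\langle Y\rangle=\sum_kb_k^2$ and $\langle Y,Y'\rangle=\sum_kb_kb_k'$. By (4), $z^\top m$ has this form for each fixed $z$, with $\langle z^\top m\rangle=z^\top(\Sigma-\Sigma')z$. We have $\mathbb E\exp(\lambda Y-\lambda^2\langle Y\rangle/2)=1$ for all real $\lambda$. It follows that $Y$ is normal if $\langle Y\rangle$ is constant, and that in general

$$\mathbb P\{Y^2>2\ell t,\ \langle Y\rangle\le t\}\le2e^{-\ell}\qquad(\ell,t>0). \tag{5}$$

Sparsity enters through the Cauchy–Schwarz inequality. If $M\succeq0$ and $z$ has at most $s$ nonzero entries, then

$$z^\top Mz\le\Big(\sum_j|z_j|\sqrt{M_{jj}}\Big)^2\le s\sum_jM_{jj}z_j^2. \tag{6}$$

The Sudakov–Fernique inequality (see Vitale [17] for nonzero means) compares expected maxima under a condition on all pairs of vertices. The classical interpolation argument (Kahane [14]) shows that adjacent pairs are enough.

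**Lemma 1.** *Let $Z_i\sim\mathcal N(0,C_i)$ for $i=0,1$. If $g^\top C_0g\le g^\top C_1g$ for every edge vector $g$, then $\mathbb Eh(z+Z_0)\le\mathbb Eh(z+Z_1)$ for all $z\in\mathbb R^n$.*

*Proof.* Since $h$ is Lipschitz, we may add $\eta\mathrm I_n$ to both matrices and let $\eta\downarrow0$ at the end. So assume that both are positive definite. Let $\Delta=C_1-C_0$, and let $\phi_t$ be the density of $\mathcal N(z,C_0+t\Delta)$. Then $\partial_t\phi_t=\frac12\operatorname{div}(\Delta\nabla\phi_t)$.

The normal cones $N_x$ at the vertices $x$ tile $\mathbb R^n$, and $\nabla h=x$ inside $N_x$. The facets of $N_x$ are the sets $N_x\cap N_{x'}$ with $x'$ adjacent to $x$, and their outer normals are $x'-x$. Integrating by parts and applying the divergence theorem in each cone gives

$$\frac{d}{dt}\int h\phi_t=-\frac12\sum_x\int_{N_x}x^\top\Delta\nabla\phi_t=\frac12\sum_{\text{edges }\{x,x'\}}\frac{(x-x')^\top\Delta(x-x')}{\|x-x'\|}\int_{N_x\cap N_{x'}}\phi_t\ \ge0.\qquad\square$$

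The next lemma is proved in Appendix A. It quantifies, for our two technologies, the known fact that information has infinite marginal value to an undecided agent (De Lara and Gossner [9]).

**Lemma 2.** *Let $\alpha\ge0$ and $\Sigma\succeq0$. Suppose that the maximizers in (3) form a segment $[x,x+g]$. As $T\downarrow0$, both $B^{\rm blend}_\alpha(T)$ and $V^{\rm blend}_\alpha(T)$ equal $\sqrt{T/(2\pi)}\,\|\Sigma g\|_2+o(\sqrt T)$. Both $B^{\rm coord}_\alpha(T)$ and $V^{\rm coord}_\alpha(T)$ equal $\sqrt{T/(2\pi)}\,\|\Sigma g\|_\infty+o(\sqrt T)$.*

In particular, if $\Sigma g$ has exactly $k\ge1$ nonzero entries, all of equal magnitude, then

$$V_\alpha^{\rm coord}(\rho T)<B_\alpha^{\rm blend}(T)\quad\text{for each }\rho<k\text{ and all sufficiently small }T. \tag{7}$$

## 4. Exchange rate for batch measurements.

The two lemmas determine the batch rate exactly.

**Theorem 1.** *For every independent belief and every $T$, we have $B_0^{\rm coord}(sT)\ge B_0^{\rm blend}(T)$. For every $\rho<s$, there are an independent belief and a budget $T$ with $V_0^{\rm coord}(\rho T)<B_0^{\rm blend}(T)$.*

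*Proof.* Take a batch $u_1,\dots,u_K$ with budget $T$, and set $M=\sum_ku_ku_k^\top$. The change in the mean is centered normal with covariance $\Sigma-(\Sigma^{-1}+M)^{-1}$. Measuring each $c_j$ with precision $sM_{jj}$ costs at most $sT$, and replaces $M$ by $D=s\operatorname{Diag}(M_{11},\dots,M_{nn})$.

Let $g$ be an edge vector. The vector $z=(\Sigma^{-1}+D)^{-1}g$ has at most $s$ nonzero entries, so (6) gives

$$g^\top(\Sigma^{-1}+M)^{-1}g\ \ge\ 2g^\top z-z^\top(\Sigma^{-1}+M)z\ \ge\ 2g^\top z-z^\top(\Sigma^{-1}+D)z\ =\ g^\top(\Sigma^{-1}+D)^{-1}g.$$

The first claim now follows from Lemma 1.

For the second, take an edge whose vector $g$ has $s$ nonzero entries, and let $\bar c$ expose that edge. Put $\sigma_j^2=1/|g_j|$ on the support of $g$, and $\sigma_j^2=1$ elsewhere. Then (7) applies with $k=s$. $\square$

## 5. Exchange rate for sequential measurements.

The preceding proof does not extend to sequential policies. Their posterior mean is not normal. Moreover, a blend can be useful only because it shows where to measure next, and Lemma 1 does not account for this use.

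Throughout this section, $\alpha=0$, $T>0$, and the belief is independent. Fix a maximizer $x_0$ of $\bar c^\top x$ over $\mathscr X$, and define

$$f(z)=h(\bar c+z)-x_0^\top(\bar c+z),\qquad R=\big(\mathbb E f(c-\bar c)^2\big)^{1/2}.$$

The function $f$ is convex and nonnegative, and $f(c-\bar c)$ is the regret of $x_0$. Since $\mathbb Em=0$, the improvement of any policy equals $\mathbb Ef(m)$. By Jensen's inequality, $\mathbb Ef(m)^2\le R^2$.

Our coordinate policy will run the blending policy with *invented* outcomes for the blends. Real coordinate measurements keep the simulated mean close to the real mean in each coordinate, although the two may be far apart in norm. A last batch of measurements turns the discrepancy into a gain.

**5.1. Recovering half of the improvement.** Fix a policy $\pi$ with budget $T$ and a number $\ell\ge1$. Set

$$\beta=\frac1{64s\ell},\qquad L=\beta^{-2}.$$

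We enrich $\pi$ to a policy $\pi^+$ by adding *auxiliary* coordinate measurements, whose outcomes are not shown to $\pi$:

1. At the start, measure each unknown $c_j$ with precision $LT/n$.
2. Just before each measurement $u$ of $\pi$, measure each $c_j$ with precision $Lu_j^2$, skipping zeros.

At any moment, let $D_j$ be the auxiliary precision spent on $c_j$, and put

$$P_j=\sigma_j^{-2}+D_j,\qquad q_j=\sigma_j^2-1/P_j=\sigma_j^2D_j/P_j.$$

At the end of the run,

$$LT/n\le D_j\le(n+1)LT/n,\qquad \sum_jD_j\le2LT. \tag{8}$$

Let $m$ be the change in the mean under $\pi^+$. We compare it with a process $a$, started at $0$, that moves only at auxiliary measurements. When $c_j$ is measured with precision $\lambda$ and innovation $\xi$, only $a_j$ moves, by

$$P_j^{-1}\sqrt{\lambda/(1+\lambda P_j^{-1})}\;\xi, \tag{9}$$

where $P_j$ is evaluated before the measurement. The conditional variance of (9) is $1/P_j-1/(P_j+\lambda)$, so $\langle a_j\rangle=q_j$. For known coefficients, $m_j=a_j=q_j=0$.

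**Lemma 3.** *Let $\mathscr E$ be the event that, at the end of the run, $a_j^2\le4\ell q_j$ and $(m_j-a_j)^2\le12\ell q_j/L$ for all $j$. Then $\mathbb P(\mathscr E^c)\le4n^2e^{-\ell}$.*

*Proof.* Let $M$ be the sum of $uu^\top$ over the measurements of $\pi$ made so far. At all times $M_{jj}\le D_j/L$. The posterior precision matrix is $\operatorname{Diag}(P_j)+M$, so the posterior variance $\tau_j$ of $c_j$ satisfies

$$\frac1{P_j}\ \ge\ \tau_j\ \ge\ \frac1{P_j+M_{jj}}\ \ge\ \frac1{P_j}-\frac{D_j}{LP_j^2}. \tag{10}$$

Since $D_j/P_j^2\le q_j$, we get $\langle m_j\rangle=\sigma_j^2-\tau_j\le(1+1/L)q_j$.

By (4), an auxiliary measurement of $c_j$ moves $m_j$ by $\tau_j\sqrt{\lambda/(1+\lambda\tau_j)}\,\xi$. By (10), $(1-1/L)/P_j\le\tau_j\le1/P_j$, so this coefficient is at least $1-1/L$ times the one in (9). As $a_j$ moves at no other time, $\langle m_j,a_j\rangle\ge(1-1/L)q_j$. Therefore

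$$\langle m_j-a_j\rangle=\langle m_j\rangle+\langle a_j\rangle-2\langle m_j,a_j\rangle\le3q_j/L.$$

Now let $(Y,Q)$ be either $(a_j,q_j)$ or $(m_j-a_j,3q_j/L)$, so that $\langle Y\rangle\le Q$. By (8), the final value of $Q$ lies in a deterministic interval whose endpoints have ratio at most $n+1\le2^n$. Cover this interval by $n$ intervals of the form $[t/2,t]$, and apply (5) to each. This gives $\mathbb P\{Y^2>4\ell Q\}\le2ne^{-\ell}$. There are at most $2n$ pairs $(Y,Q)$. $\square$

**Proposition 1.** *There is a coordinate policy with budget $2LT$ whose improvement is at least half that of $\pi$, minus $ne^{-\ell/2}R$.*

*Proof.* Coordinate measurements keep the belief independent. By choosing the precision, a coordinate policy can give its $j$th posterior mean a normal increment of any desired variance, as long as the variances for $j$ sum to less than $\sigma_j^2$. If they sum to at most $q_j$, the precision spent on $c_j$ is at most $D_j$.

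The coordinate policy simulates a run of $\pi^+$ by supplying its innovations, as follows.

1. For a measurement of $\pi$, measure nothing, and draw the innovation from the random seed.
2. For an auxiliary measurement of $c_j$, make a real measurement of $c_j$ whose increment has $1-\beta$ times the standard deviation of (9). Pass its innovation to the simulation.
3. When the simulation ends, let $b=(1-\beta)a$ and $\delta=m-b$. If $\mathscr E$ holds, measure each $c_j$ once more, with increment variance $2s\delta_j^2$.

The supplied innovations are independent standard normals. Hence the simulated $(m,a,q)$ has the same law as in a true run of $\pi^+$. Before step 3, the real posterior mean is $\bar c+b$.

On $\mathscr E$, we have $\delta_j^2\le2(m_j-a_j)^2+2\beta^2a_j^2\le32\ell\beta^2q_j$. The variances for $j$ therefore sum to at most

$$(1-\beta)^2q_j+64s\ell\beta^2q_j=\big((1-\beta)^2+\beta\big)q_j\le q_j.$$

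Off $\mathscr E$, they sum to $(1-\beta)^2q_j$. So all steps are feasible, and by (8) the total price is at most $2LT$.

Condition on the history before step 3, and suppose that $\mathscr E$ holds. The last increment is $Z\sim\mathcal N(0,2s\operatorname{Diag}(\delta_j^2))$. By (6), its variance along every edge vector is at least that of $\sqrt2\,t\delta$, where $t\sim\mathcal N(0,1)$. Lemma 1 applies to $f$, which differs from $h(\bar c+\cdot)$ by an affine function. Thus

$$\mathbb Ef(b+Z)\ \ge\ \mathbb Ef(b+\sqrt2\,t\delta)\ \ge\ \tfrac12f(b+\delta)+\tfrac12f(b-\delta)\ \ge\ \tfrac12f(m).$$

The middle step is the usual comparison of a normal variable with a random sign (Ledoux and Talagrand [15]). It follows from Jensen's inequality given the sign of $t$, convexity, and $\sqrt2\,\mathbb E|t|>1$. The last step uses $f\ge0$.

Using $f\ge0$ off $\mathscr E$ as well, the improvement of the coordinate policy is at least

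$$\tfrac12\mathbb E[f(m)1_{\mathscr E}]\ \ge\ \tfrac12\mathbb Ef(m)-\tfrac12R\sqrt{\mathbb P(\mathscr E^c)}\ \ge\ \tfrac12\mathbb Ef(m)-ne^{-\ell/2}R.$$

Finally, $\mathbb Ef(m)$ is the improvement of $\pi^+$, which is at least that of $\pi$ by Jensen's inequality. $\square$

**5.2. Recovering the rest.** The policy of Proposition 1 ends with an independent belief, so it can be repeated. The next lemma keeps the error term under control.

**Lemma 4.** *If $F\ge0$ and $Y\le F$, where $Y$ is normal with nonnegative mean, then $\|F-Y\|_{L^2}\le2\|F\|_{L^2}$.*

*Proof.* We have $0\le F-Y\le F+Y^-$ and $\|Y^-\|_{L^2}\le\|Y^+\|_{L^2}\le\|F\|_{L^2}$. $\square$

**Theorem 2.** *For every polytope, independent belief, budget $T$, and $0<\epsilon<1$,*

$$V_0^{\rm coord}(\rho T)\ \ge\ V_0^{\rm blend}(T)-\epsilon R,\qquad\text{where }\ \rho=2^{15}s^2\log^2(8n/\epsilon)\,\lceil\log_2(2/\epsilon)\rceil .$$

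*Proof.* Fix a policy $\pi$ with budget $T$. Let $x^\pi$ be an optimal vertex for its final posterior mean, and let $U=\mathbb E[c^\top x^\pi]$. The improvement of $\pi$ is $U-h(\bar c)\le R$. We regard $\pi$ and $x^\pi$ as fixed functions of the seed and the outcomes, so they can be run under any belief.

Set $\ell=2\log(8n/\epsilon)$ and $r=\lceil\log_2(2/\epsilon)\rceil$. Apply Proposition 1 to $\pi$ in $r$ successive rounds, each time taking the current posterior as the prior. The total budget is $2rLT=\rho T$.

After $k$ rounds, let $\mathscr G_k$ be the history, $\bar c_k$ the posterior mean, and $x_k$ an optimal decision for $\bar c_k$. Let $R_k$ be the conditional root-mean-square regret of $x_k$. Apply Lemma 4 conditionally on $\mathscr G_k$, with $F=f(c-\bar c)$ and $Y=(x_k-x_0)^\top c$. This gives $R_k\le2\,\mathbb E[F^2\mid\mathscr G_k]^{1/2}$, and hence $\mathbb ER_k\le2R$.

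Let $U_k$ be the expectation of $c^\top x^\pi$ in a fresh run of $\pi$, given $\mathscr G_k$. Then $\mathbb EU_k=U$. Under the current belief, the improvement of $\pi$ is at least $U_k-h(\bar c_k)$, because $x^\pi$ is one feasible decision rule. Proposition 1 yields

$$\mathbb E[h(\bar c_{k+1})\mid\mathscr G_k]-h(\bar c_k)\ \ge\ \tfrac12\big(U_k-h(\bar c_k)\big)-\tfrac\epsilon8R_k.$$

So the shortfall $d_k=U-\mathbb Eh(\bar c_k)$ satisfies $d_0\le R$ and $d_{k+1}\le d_k/2+\epsilon R/4$. Therefore $d_r\le2^{-r}R+\epsilon R/2\le\epsilon R$. Taking the supremum over $\pi$ finishes the proof. $\square$

Given $\pi$, the measurements of this coordinate policy depend on $\mathscr X$ only through $s$. One policy therefore works for all polytopes with edge support at most $s$. It needs only Gaussian updates and calls to $\pi$.

## 6. A quadratic lower bound.

In view of Theorem 1, the second factor of $s$ in Theorem 2 might seem to be an artifact of the proof. We now show that it is needed.

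**Theorem 3.** *For every sufficiently large integer $s$, there are a polytope with edge support at most $s$ in dimension $n\le s^{202}$, an independent belief with $R\le3$, and a budget $T$, with the following properties. The value of perfect information is at most $1$. As $s\to\infty$,*

$$V_0^{\rm blend}(T)\to1,\qquad\text{while}\qquad V_0^{\rm coord}(\rho T)\to0\quad\text{whenever }\rho=o(s^2/\log^2s).$$

For fixed $\epsilon<1/3$, the rate required on these instances is thus between orders $s^2/\log^2s$ and $s^2\log^2s$.

The value function below is assembled from pieces that involve at most $s$ coefficients, yet it is sensitive to averages of nearly $s^2$ coefficients. One blend reads such an average at unit cost, and the reading shows which coefficients deserve study. To bound coordinate policies we need the following estimate, proved in Appendix A.

**Lemma 5.** *If $Y$ is a conditionally Gaussian martingale with $\langle Y\rangle\le1$, then $\mathbb E\big(e^{Y-\langle Y\rangle/2}-1\big)^2\le e^3\,\mathbb E\langle Y\rangle$.*

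The proof of Theorem 3 occupies §§6.1–6.3.

**6.1. The instance.** Set

$$p=\frac{200\log s}{s},\qquad d=\Big\lfloor\frac{s}{2p}\Big\rfloor,\qquad N=s^{200},\qquad T=2N.$$

For large $s$, we have $p\le1/2$, $d<s^2$, $pd\sim s/2$, and $p^2d\le100\log s$. There is one known coefficient $c_0=1$. The other $Nd$ coefficients are independent standard normals, divided into $N$ blocks of size $d$.

For a subset $J$ of a block $H$, write $z(J)=\sum_{j\in J}z_j$ and $w_J=p^{|J|}(1-p)^{d-|J|}$. Define

$$\Phi_H(z)=\prod_{j\in H}\big(1-p+pe^{z_j-1/2}\big)=\sum_{J\subseteq H}w_Je^{z(J)-|J|/2},\qquad \Phi=\frac1N\sum_H\Phi_H.$$

Let $\mathscr J$ be the family of sets $J$ that lie in one block and satisfy $s/3\le|J|\le s-1$. Chebyshev's inequality for the binomial distribution gives

$$\frac1N\sum_{J\in\mathscr J}w_J\to1. \tag{11}$$

Let $\psi$ be the maximum of $0$ and finitely many tangent lines of the exponential function, to be chosen in §6.2. Then $0\le\psi\le\exp$, and $\psi(t)=\sum_i\gamma_i(t-t_i)^+$ for some $\gamma_i>0$ and $t_i\in\mathbb R$. Our polytope is the Minkowski sum of segments

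$$\mathscr X=\sum_{J\in\mathscr J}\sum_i\frac{\gamma_iw_Je^{-|J|/2}}{N}\,\big[0,\ \mathbf 1_J-t_i\mathbf 1_{\{0\}}\big].$$

Every edge of such a sum is parallel to one of the segments, so the edge support is at most $s$. For $z$ with $z_0=0$,

$$0\ \le\ h(\bar c+z)=\frac1N\sum_{J\in\mathscr J}w_Je^{-|J|/2}\,\psi(z(J))\ \le\ \Phi(z). \tag{12}$$

In particular, $0\le h(\bar c)\le e^{-s/6}$ and $\mathbb Eh(c)\le1$, which bounds the value of perfect information.

The variables $\Phi_H(c-\bar c)$ are independent. Each has mean $1$ and second moment $(1+(e-1)p^2)^d\le s^{172}$. Hence $\mathbb Eh(c)^2\le1+s^{-28}$. Lemma 4 with $F=h(c)$ and $Y=x_0^\top c$ gives $R\le3$.

**6.2. A two-stage blending policy.** The policy is as follows.

1. For each block $H$, measure $u=\mathbf 1_H/\sqrt d$. Say that $H$ *passes* if the outcome exceeds $5\sqrt{\log s}$.
2. If at most $N/s^4$ blocks pass, measure every coefficient of every passing block with precision $s^2$.

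Each stage costs at most $N$. Let $\nu_J$ be the final posterior variance of $c(J)$. The posterior expectation of $e^{c(J)}$ is $e^{m(J)+\nu_J/2}$, so

$$\mathbb E\,e^{m(J)-|J|/2}=\mathbb E\big[e^{c(J)-|J|/2}e^{-\nu_J/2}\big]=\mathbb E_J\,e^{-\nu_J/2}. \tag{13}$$

Here $\mathbb E_J$ refers to running the same policy when the mean of $c$ is shifted by $\mathbf 1_J$.

Fix $J\in\mathscr J$. Under the shift, the first-stage outcome of the block containing $J$ is normal with variance $2$ and mean $|J|/\sqrt d\ge\frac{20}3\sqrt{\log s}$. That block therefore passes with probability $1-o(1)$. Every other block passes with probability at most $s^{-6}$. By Markov's inequality, stage 2 is carried out with probability at least $1-s^{-2}$. When both events occur, $\nu_J\le|J|/s^2\le1/s$.

Thus (13) tends to $1$, uniformly over $J\in\mathscr J$. Together with (11), this gives

$$\frac1N\sum_{J\in\mathscr J}w_Je^{-|J|/2}\,\mathbb Ee^{m(J)}\to1.$$

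The policy does not depend on $\psi$. By monotone convergence, we can choose $\psi$ so that replacing $e^{m(J)}$ by $\psi(m(J))$ lowers this sum by at most $1/s$. By (12), $V_0^{\rm blend}(T)\to1$.

**6.3. Coordinate policies.** Consider any coordinate policy with budget $\rho T$. Let $D_j$ be the precision it spends on an unknown $c_j$, and set

$$q_j=\langle m_j\rangle=\frac{D_j}{1+D_j},\qquad Q_H=\sum_{j\in H}\mathbb Eq_j.$$

The budget constraint gives $N^{-1}\sum_HQ_H\le2\rho$. By (12), it is enough to show that $\mathbb E\Phi(m)\to0$, uniformly over such policies.

Put $\zeta_j=e^{m_j-q_j/2}$ and $Z_H=\prod_{j\in H}(1-p+p\zeta_j)$. Each $\zeta_j$ evolves as a martingale with mean $1$, and only one of them moves at each step. Hence $\mathbb EZ_H=1$. The inequality $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, followed by Lemma 5, gives

$$\mathbb E[-\log Z_H]\le p^2\sum_{j\in H}\mathbb E(\zeta_j-1)^2\le e^3p^2Q_H.$$

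The left side is the relative entropy of $\mathbb P$ with respect to the probability measure $Z_H\,d\mathbb P$. By Pinsker's inequality,

$$\mathbb E|Z_H-1|\le\sqrt{2e^3p^2Q_H}. \tag{14}$$

Next, write $\Phi_H(m)=Z_Hr_H$, where

$$r_H=\prod_{j\in H}\Big(1-\frac{p\zeta_j}{1-p+p\zeta_j}\big(1-e^{-(1-q_j)/2}\big)\Big).$$

Every factor lies in $[0,1]$. If $q_j\le1/2$ and $m_j\ge-1$, then $\zeta_j\ge e^{-5/4}$, and the $j$th factor is at most $1-pe^{-5/4}(1-e^{-1/4})\le1-p/20$. The expected number of indices in $H$ that violate one of these two conditions is at most $\sum_{j\in H}(2\mathbb Eq_j+\mathbb Em_j^2)=3Q_H$. The probability that more than $d/2$ of them do so is at most $6Q_H/d$. Hence

$$\mathbb Er_H\le6Q_H/d+e^{-pd/40}. \tag{15}$$

Finally, $\Phi_H(m)\le|Z_H-1|+r_H$. Averaging (14) and (15) over the blocks, and using the concavity of the square root, we obtain

$$\mathbb E\Phi(m)\le\sqrt{4e^3p^2\rho}+12\rho/d+e^{-pd/40}.$$

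All three terms tend to zero when $\rho=o(s^2/\log^2s)$. This proves Theorem 3. $\square$

## 7. Correlated beliefs and risk aversion.

If either hypothesis of Theorem 1 is dropped, the edge support no longer controls the rate.

**Proposition 2.** *Let $\mathscr X$ be any polytope with more than one point. In each of the following cases, some belief and budget satisfy $V_\alpha^{\rm coord}(\rho T)<B_\alpha^{\rm blend}(T)$:*

*(a) $\alpha=0$ and $\rho<n$, with a positive definite $\Sigma$;*

*(b) $\alpha>0$ and $\rho<\dim\mathscr X$, with an independent belief.*

*Proof.* (a) Let $\bar c$ expose an edge with vector $g$. Choose $z\in\{-1,1\}^n$ with $z^\top g>0$. The matrix

$$\Sigma=\frac{zz^\top}{z^\top g}+\mathrm I_n-\frac{gg^\top}{\|g\|^2}$$

is positive definite and satisfies $\Sigma g=z$. Apply (7) with $k=n$.

(b) Choose a set $J$ of $k=\dim\mathscr X$ indices such that $x\mapsto x_J$ maps the affine hull of $\mathscr X$ bijectively onto $\mathbb R^J$. Take $x^\circ$ in the relative interior of $\mathscr X$ with $x_j^\circ\ne0$ for all $j\in J$. Put $\sigma_j^2=1/|x^\circ_j|$ for $j\in J$ and $\sigma_j=0$ otherwise, and let $\bar c=\alpha\Sigma x^\circ/\sqrt{x^{\circ\top}\Sigma x^\circ}$.

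By the Cauchy–Schwarz inequality, the objective in (3) is nonpositive. It vanishes exactly when $x_J$ is a nonnegative multiple of $x_J^\circ$. The maximizers therefore form a segment $[x,x+g]$, with $g_J$ a nonzero multiple of $x_J^\circ$. The vector $\Sigma g$ has $k$ nonzero entries of equal magnitude, and (7) applies. $\square$

For example, take an LP in standard form that has a strictly positive feasible point, and restrict attention to independent beliefs. The worst-case batch rate is at most $\operatorname{rank}A+1$ when $\alpha=0$, and at least $n-\operatorname{rank}A$ for every $\alpha>0$.

## 8. Conclusion.

For a risk-neutral decision maker with independent beliefs, the worth of information blending is controlled by the number of variables that change along an edge of the feasible set. A blend replaces up to $s$ coordinate measurements in a batch. When it can also direct later measurements, it replaces up to about $s^2$. Larger gains can come from correlated beliefs or from the robust objective.

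The batch result is exact. The sequential bounds differ by logarithmic factors, and we have not tried to optimize their constants. We do not know whether the tolerance $\epsilon R$ or the dependence on $\log n$ can be removed from Theorem 2. In particular, it is open whether a constant multiple of the budget compensates exactly for sequential blending in ranking and selection.

## Appendix A. Proofs.

**A.1. Proof of Lemma 2.** Consider any policy with budget $T$, and let $M=\sum_ku_ku_k^\top\preceq T\,\mathrm I_n$. From $\Sigma'=\Sigma^{1/2}(\mathrm I_n+\Sigma^{1/2}M\Sigma^{1/2})^{-1}\Sigma^{1/2}$, we get

$$0\preceq\Sigma-\Sigma'\preceq\Sigma M\Sigma\preceq T\|\Sigma\|\,\Sigma.$$

Thus $\mathbb E\|m\|^2=O(T)$, and replacing $\Sigma'$ by $\Sigma$ changes $v_\alpha$ by $O(T)$. Both bounds are uniform over policies.

The function $v_\alpha(\cdot,\Sigma)$ is convex and Lipschitz. Its subdifferential at $\bar c$ is the set of maximizers $[x,x+g]$. Hence, for each $\eta>0$, there is a constant $C_\eta$ such that, for all $z$,

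$$\big|v_\alpha(\bar c+z,\Sigma)-v_\alpha(\bar c,\Sigma)-x^\top z-(g^\top z)^+\big|\le\eta\|z\|+C_\eta\|z\|^2.$$

Since $\mathbb Em=0$, the improvement is $\mathbb E(g^\top m)^++o(\sqrt T)$, uniformly over policies.

Now $\langle g^\top m\rangle\le\sum_k(u_k^\top\Sigma g)^2\le T\kappa^2$, where $\kappa=\|\Sigma g\|_2$ for blends and $\kappa=\|\Sigma g\|_\infty$ for coordinate measurements. Append one more conditionally Gaussian increment to $g^\top m$, so that its bracket equals $T\kappa^2$ exactly. The result is $\mathcal N(0,T\kappa^2)$, and Jensen's inequality gives $\mathbb E(g^\top m)^+\le\kappa\sqrt{T/(2\pi)}$.

Conversely, take a single admissible $u$ with $\|u\|^2=T$ and $(u^\top\Sigma g)^2=T\kappa^2$. By (4), $g^\top m$ is normal with variance $T\kappa^2/(1+O(T))$. This attains the bound to first order. $\square$

**A.2. Proof of Lemma 5.** Fill in each increment of $Y$ with a Brownian bridge, and continue with an independent Brownian motion. This represents $Y$ as $W_q$, where $W$ is a standard Brownian motion in some filtration and $q=\langle Y\rangle\le1$ is a stopping time. With $\zeta_t=e^{W_t-t/2}$, Itô's isometry gives

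$$\mathbb E(\zeta_q-1)^2=\mathbb E\int_0^q\zeta_t^2\,dt.$$

Let $\theta$ be the first time that $W$ reaches $1$. Before $\theta$ the integrand is at most $e^2$, so this part contributes at most $e^2\,\mathbb Eq$. Also,

$$\mathbb P\{\theta<q\}\le\mathbb EW_{\theta\wedge q}^2=\mathbb E[\theta\wedge q]\le\mathbb Eq.$$

On $\{\theta<q\}$, the strong Markov property bounds the conditional expectation of $\int_\theta^{\theta+1}\zeta_t^2\,dt$ by $e^2\int_0^1e^t\,dt=e^2(e-1)$. The two parts add up to at most $e^3\,\mathbb Eq$. $\square$
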